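# Completeness of the Sorted QuIC Embedding at Generic Angles for Spread, Smoothed, and Padded Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

QuIC, introduced by Miller and Lee, represents a graph by the sorted output probabilities of a fixed quantum circuit. They state that at one repetition this vector is a complete invariant whenever the angles are irrational multiples of $\pi$ and the encoding angle is below $\pi$. We give a six-vertex counterexample. We then prove completeness theorems for the exact sorted vector at generic angles, a set of full measure.

The main result concerns *spread* graphs, in which no small nonzero integer combination of adjacency rows is short. Their sorted vector determines the number of copies of every induced subgraph up to a size governed by the spread. If the spread is large enough relative to the distances between neighborhoods, it determines the graph among all graphs. For large $n$ and up to $n^{1/15}$ repetitions, this covers every primitive strongly regular graph whose degree and complementary degree are at least $n^{0.99}$.

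Two further theorems hold at every repetition count. Any graph becomes determined, with high probability, once each vertex pair is flipped independently with a probability between $C\ln^2 n/n$ and $1/2$. After a canonical padding to $O(n^3)$ vertices, the embedding is complete on all graphs. Completeness on all unpadded graphs remains open.

## I. Introduction

A graph embedding should ignore vertex names and retain everything else. QuIC [1] obtains the first property by sorting. It places a qubit on each vertex, applies a circuit built from the degrees and edges, and lists the $2^n$ outcome probabilities in decreasing order.

Sorting also makes the second property hard to establish. The argument in [1] shows that different labeled graphs give different statevectors, and concludes that non-isomorphic graphs give different sorted distributions. But measurement discards phases, and sorting allows any of the $(2^n)!$ permutations of the outcomes. Only $n!$ of these come from relabeling vertices. A completeness proof must obtain a vertex bijection from an arbitrary matching of outcomes. The extension to more than one repetition is left open in [1].

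Our main argument does not try to identify individual outcomes. At generic angles, each probability reveals a few sums over vertices and edges. We multiply these sums and average over all outcomes, an operation that does not depend on their order. With suitable frequencies, the only terms that survive are those whose edges fit together on a small set of vertices. The average therefore counts subgraphs. This works even for strongly regular graphs, where degrees and common-neighbor counts distinguish nothing.

### A. Contributions

**Main results.**

1. At generic angles, the sorted distribution of a spread graph determines its small induced-subgraph counts (Theorem 3).
2. With sufficient spread and well-separated neighborhoods, it determines the graph (Theorem 5). This includes all large dense primitive strongly regular graphs, at up to $n^{1/15}$ repetitions (Corollary 6).

**Complementary results.**

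3. At generic angles and every repetition count, randomly perturbed graphs are determined with high probability (Theorem 7). In particular, almost every graph is determined.
4. At generic angles and every repetition count, attaching pendant leaves makes the embedding complete on all graphs (Theorem 8).
5. The irrational-angle condition of [1] does not imply completeness, even at one repetition (Proposition 1).

## II. Related Work

### A. Graph Representations and Expressiveness

The Weisfeiler–Leman (WL) algorithm is incomplete in every fixed dimension [2], whereas homomorphism counts from all graphs are complete [3]. For many invariants, the natural target is identification of almost all graphs. Degree-based labeling achieves this [4], and Xiang recently proved it for the generalized spectrum [5]. Neighbor-degree lists have been used to label random graphs [6], and refinement methods to label randomly perturbed graphs [7], [8]. Theorem 7 uses the same lists.

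We also borrow Babai's random distinguishing sets for strongly regular graphs [9], the standard halving argument for witness sets [10], and the Sidon sets of Erdős and Turán [11].

### B. Quantum Graph Invariants

Gaussian boson sampling yields a complete family of invariants when modes may hold arbitrarily many photons [12]. QuIC records one bit per vertex. Szegedy conjectured that QAOA energies at sufficient depth separate non-isomorphic graphs [13]. Djellabi and Henry show that Ising dynamics distinguishes orbits of vertex subsets, starting from random symmetric states [14].

The closest work besides [1] is by Beasley and Montanaro [15]. They reconstruct a labeled graph from unsorted IQP or QAOA samples. They also study the multiplicities of IQP probabilities within each Hamming weight, which separate every pair in their numerical tests.

### C. Positioning

Our theorems use only the sorted probabilities of a single circuit. In Theorems 5 and 7 the competing graph is arbitrary and need not satisfy the hypotheses. We know of no earlier valid identification theorem of this kind for QuIC.

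## III. QuIC Circuit Construction

Graphs are simple and have $n\ge3$ vertices. Write $A$ for the adjacency matrix, $N(v)$ for the neighborhood of $v$, $d_v$ for its degree, and $\Delta$ for the maximum degree. Put $(\alpha,\gamma,\beta)=(\theta_{\rm enc},\theta_{\rm ent},\theta_{\rm mix})$.

**Layers.** With $R_X(\theta)=e^{-i\theta X/2}$ and $R_{ZZ}(\theta)=e^{-i\theta Z\otimes Z/2}$, the layers are

$$U_{\rm enc}=\bigotimes_v R_X(\phi_v),\qquad U_{\rm ent}=\prod_{uv\in E}R_{ZZ}^{(u,v)}(\gamma),\qquad U_{\rm mix}=R_X(\beta)^{\otimes n}.$$

Here $\phi_v=\alpha d_v/\Delta$, and $\phi_v=0$ if $v$ is isolated.

**Output.** At $r\ge1$ repetitions,

$$p_G(x)=\bigl|\langle x|(U_{\rm mix}U_{\rm ent})^rU_{\rm enc}|0^n\rangle\bigr|^2 .$$

The embedding $\tilde p(G)$ lists these values in non-increasing order. It is invariant under isomorphism [1]. We call $G$ *determined* if $\tilde p(H)=\tilde p(G)$ implies $H\cong G$ for every graph $H$.

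**Generic angles.** The angles are *generic* if $e^{i\alpha},e^{i\gamma},e^{i\beta}$ are algebraically independent over $\mathbb Q$. Almost every triple is generic. By the Lindemann–Weierstrass theorem, so is every triple of real algebraic numbers linearly independent over $\mathbb Q$. One example is $(\sqrt{33}/2,\,2,\,1/\sqrt{101})$. It lies within $0.003$ of the triple $(2.875,2,0.1)$ used in [1], which is not itself generic.

## IV. Mathematical Properties of the Ideal Circuit

All statements concern exact probabilities. The appendix contains the full proofs.

### A. Irrational Angles Do Not Suffice

**Proposition 1.** *There are $\alpha,\gamma,\beta\in(0,\pi)\setminus\pi\mathbb Q$ for which, at $r=1$, two disjoint triangles have the same output distribution as a triangle with three isolated vertices.*

This refutes the completeness corollary of [1]. It does not affect the statevector theorem there.

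### B. What Survives Sorting

Identify an outcome $x$ with the set of vertices measured as $1$. Define

$$\sigma_v=(-1)^{x_v},\qquad h_v=\sum_{u\in N(v)}\sigma_u,\qquad g_v=\sigma_vh_v .$$

Let $w_v=\cot(\phi_v/2)$ for $v\in x$, and $w_v=-\tan(\phi_v/2)$ otherwise. With $z=e^{i\gamma}$, put

$$B_x(\alpha,\gamma)=\sum_{uv\in E}w_uw_v\,\operatorname{Re}\sum_{j,k=1}^r z^{jg_u+kg_v}\bigl(z^{-2\sigma_u\sigma_v\min(j,k)}-1\bigr).\tag{1}$$

**Lemma 2 (Local statistics).** *Let the angles be generic, let $G$ have no isolated vertex, and suppose $\tilde p(G)=\tilde p(H)$. Then $G$ and $H$ have the same degree sequence. There is also a size-preserving bijection $\Pi$ between their vertex subsets with the following properties.*

*(a) The multiset of values $|h_v|$ is the same for $(G,x)$ and $(H,\Pi x)$.*

*(b) Suppose that, among the vertices of $(G,x)$ and $(H,\Pi x)$ together, no two with equal $|h|$ have degrees in the ratio $2:1$. Then the multisets of triples $(x_v,d_v,|h_v|)$ agree, and $B_x=B_{\Pi x}$ as functions.*

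For $\lambda>0$, call $x$ *$\lambda$-balanced* if $\lambda d_v<h_v\le2\lambda d_v$ for every $v$. The hypothesis of (b) holds whenever $x$ and $\Pi x$ are both $\lambda$-balanced.

### C. Subgraph Counts

Call $G$ *$L$-spread* if

$$\|A\tau\|_2^2\ge100\,L^3\ln n\qquad\text{for all }\tau\in\mathbb Z^n\text{ with }0<\|\tau\|_1\le L .$$

This holds, for example, if every eigenvalue of $A$ has square at least $100L^3\ln n$.

The *pattern* of a tuple of vertices records which entries are equal and which are adjacent. Two graphs have the same *$f$-profile* if each pattern of length at most $f$ is realized by equally many tuples in both.

**Theorem 3 (Subgraph counts).** *Let $r\ge1$ and $f\ge2$, and let the angles be generic. If $G$ is $rf^4$-spread and $\tilde p(G)=\tilde p(H)$, then $G$ and $H$ have the same $f$-profile.*

*Proof sketch.* For random $x$, spread makes the low-order moments of the phases $e^{ih_v/L}$ close to those of independent uniform phases. A biased choice of $x$ makes every $h_v$ positive, so (1) yields edge sums with only positive frequencies. Multiply several of them by a sum over $f$ vertices with negative frequencies. Cancellation then forces every edge to lie among those $f$ vertices. A Vandermonde inversion isolates each subgraph.

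### D. Completeness

Call a graph *$\rho$-separated* if $|N(u)\triangle N(v)|\ge\rho n$ for all $u\ne v$. For $0<\rho\le1$, put $f_\rho=\lceil200\rho^{-2}\ln^3n\rceil$.

**Lemma 4 (Reconstruction).** *Two $\rho$-separated graphs on $n$ vertices with the same $f_\rho$-profile are isomorphic.*

**Theorem 5 (Completeness for spread graphs).** *Let $r\ge1$ and let the angles be generic. Every $\rho$-separated, $rf_\rho^4$-spread graph is determined.*

A strongly regular graph is *primitive* if it and its complement are connected.

**Corollary 6.** *Let $n$ be sufficiently large, let $1\le r\le n^{1/15}$, and let the angles be generic. An $n$-vertex graph is determined if either*

*(a) it has no eigenvalue in $(-n^{0.49},n^{0.49})$, or*

*(b) it is primitive strongly regular of degree $d$, with $\min(d,n-1-d)\ge n^{0.99}$.*

Part (b) includes every sufficiently large conference graph, and hence every sufficiently large Paley graph.

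### E. Arbitrary Repetition Counts

**Theorem 7 (Smoothed completeness).** *There is an absolute constant $C$ with the following property. Obtain $G$ from any $n$-vertex graph $G_0$ by flipping the adjacency of each pair independently with probability $\varepsilon$, where $C\ln^2n/n\le\varepsilon\le1/2$. With probability $1-O(1/n)$, the graph $G$ is determined for every $r\ge1$ and all generic angles.*

For an $n$-vertex graph $G$, form $G^+$ by attaching leaves to each vertex until its degree is $20n^2$. This requires no vertex ordering and gives at most $21n^3$ vertices.

**Theorem 8 (Completeness after padding).** *For every $r\ge1$, all generic angles, and all $n$-vertex graphs $G$ and $H$,*

$$\tilde p(G^+)=\tilde p(H^+)\iff G\cong H .$$

## V. Discussion

Every positive result above uses only the terms through second order in the mixer angle. These terms keep the same form for all $r$, which is why the proofs extend past one repetition.

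Theorem 8 also shows that the exact embedding is not bounded by any fixed WL dimension, at generic angles and any $r$. Padding preserves $k$-WL equivalence: a winning strategy in the bijective pebble game preserves degrees, so it can move each vertex together with its leaves. The padded pairs of [2] are therefore $k$-WL equivalent and have different embeddings.

**Limitations.** The theorems concern the full distribution in exact arithmetic. They give no shot bound and say nothing about truncation or noise. They do not cover the exact angles used in [1]. The threshold for $n$ in Corollary 6 is far beyond hardware sizes.

**Future work.** We have not settled whether every unpadded graph is determined at generic angles. Bounded-degree graphs and graphs with nearly identical neighborhoods are not spread, and they need a different argument.

## VI. Conclusion

Irrationality of the angles does not make sorted QuIC complete. At generic angles, the exact sorted distribution identifies almost all graphs at every repetition count. It also identifies sufficiently spread and separated graphs, including large dense primitive strongly regular graphs at any fixed repetition count. A polynomial padding makes it complete on all graphs.

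## Appendix: Mathematical Proofs

### A. Proof of Proposition 1

Both graphs have $\Delta=2$, and their distributions factor over components. It suffices to match a triangle with three isolated vertices. For isolated vertices, the product of any $k$ measured signs has expectation $\cos^k\beta$.

On the triangle, put $c=\cos\alpha$, $F=\sin\alpha$, and $s=\sin^2\gamma$. After the entangler, a product of $k$ operators $Z$ has expectation $c^k$. Direct expansion gives

$$\langle Y\rangle=-F\bigl(1-s(1+c^2)\bigr),\quad \langle YZ\rangle=-Fc(1-2s),\quad \langle YZZ\rangle=-F\bigl(c^2-s(1+c^2)\bigr),$$

$$\langle YY\rangle=F^2(1-s),\qquad \langle YYZ\rangle=F^2c(1-s),\qquad \langle YYY\rangle=-F^3 .$$

Measuring after the mixer measures $Z\cos\beta+Y\sin\beta$. Put $\kappa=F\tan\beta$ and $y=c-\kappa$. The product of $k$ measured signs then has expectation $m_k\cos^k\beta$, where

$$m_1=y+s\kappa(1+c^2),\qquad m_2=y^2+s\kappa(3c+y),\qquad m_3=y^3+3s\kappa(1+cy).$$

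Let $c=0.66167\ldots$ be the root of $R(c)=c^4+2c^3+2c^2-4c+1$ in $(0.661,0.662)$. Choose

$$y=\frac{3c-1-c^2}{c^2}\approx1.250,\qquad \kappa=c-y\approx-0.588,\qquad s=\frac{1-y}{\kappa(1+c^2)}\approx0.295 .$$

These values correspond to $(\alpha,\gamma,\beta)\approx(0.848,0.575,2.476)$.

The choice of $s$ gives $m_1=1$. The identity $3c+y=(1+c^2)(1+y)$ gives $m_2=1$. Finally,

$$(1+c^2)(1+y+y^2)-3(1+cy)=(1-c)^2R(c)/c^4=0,$$

so $m_3=1$. All moments agree, and hence so do the distributions.

The numbers $\cos\alpha\approx0.662$, $\cos2\gamma\approx0.409$, and $\cos2\beta\approx0.238$ lie in $\mathbb Q(c)$. The polynomial $R$ has no rational root. It has a nonreal root, because the squares of its roots sum to zero. Thus every totally real element of $\mathbb Q(c)$ has degree at most two.

Cosines of rational multiples of $\pi$ are totally real. Those of degree at most two are $0,\pm1,\pm\frac12,\pm\frac{\sqrt2}2,\pm\frac{\sqrt3}2$, and $\frac{\pm1\pm\sqrt5}4$. None of our three numbers is on this list. ∎

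### B. Proof of Lemma 2

Equal sorted vectors have equal length, so $H$ has $n$ vertices. Choose a bijection $\Pi$ with $p_G(x)=p_H(\Pi x)$ at the given angles.

For a suitable integer $K$, all these probabilities are Laurent polynomials in $e^{i\alpha/K},e^{i\gamma/2},e^{i\beta/2}$ with algebraic coefficients. These three numbers are algebraically independent. Hence $p_G(x)=p_H(\Pi x)$ holds identically in $\alpha,\gamma,\beta$.

**Order zero.** At $\beta=0$,

$$p_G(x)=\prod_{v\in x}\sin^2(\phi_v/2)\prod_{v\notin x}\cos^2(\phi_v/2).$$

None of these functions vanishes identically, so $H$ has no isolated vertex either. The order of vanishing at $\alpha=0$ is $2|x|$. Therefore $|\Pi x|=|x|$.

**Expansion.** Put $t=\tan(\beta/2)$. The mixer is $\cos^n(\beta/2)\prod_v(I-itX_v)$. Up to a global phase, the entangler multiplies $|x\rangle$ by $z^{\operatorname{cut}(x)}$. Flipping $v$ changes the cut by $g_v$, and flipping both $u$ and $v$ changes it by $g_u+g_v-2A_{uv}\sigma_u\sigma_v$.

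Expand the amplitude over paths ending at $x$, and divide by the contribution of the path with no flips. A single flip of $v$ at mixer $j$ affects the first $j$ entanglers and contributes $tw_vz^{jg_v}$. The result is $1+a_1t+a_2t^2+\cdots$, where

$$a_1=\sum_vw_v\sum_{j=1}^rz^{jg_v},$$

$$a_2=\sum_{u<v}w_uw_v\sum_{j,k=1}^rz^{jg_u+kg_v-2A_{uv}\sigma_u\sigma_v\min(j,k)}-\sum_v\sum_{j<k}z^{(k-j)g_v}.$$

Taking the logarithm of the squared modulus shows that $\Pi$ preserves both $\operatorname{Re}a_1$ and

$$\operatorname{Re}\Bigl(a_2-\frac{a_1^2}2\Bigr)=B_x-\sum_v\operatorname{Re}\Bigl[\frac{w_v^2}2\Bigl(\sum_jz^{jg_v}\Bigr)^2+\sum_{j<k}z^{(k-j)g_v}\Bigr].\tag{2}$$

**Order one.** The functions $\sum_{j=1}^r\cos(jg\gamma)$, for $g=0,1,2,\ldots$, have different top frequencies and are linearly independent. Thus $\Pi$ preserves each function

$$W_g(\alpha)=\sum_{v:\,|h_v|=g}w_v .$$

Write $c_\kappa=\cot(\kappa\alpha/2)$ for $\kappa>0$. These functions are linearly independent, since in a finite family only the largest $\kappa$ produces the smallest positive pole. With $\kappa=d_v/\Delta$, we have $w_v=c_\kappa$ for $v\in x$ and $w_v=2c_{2\kappa}-c_\kappa$ otherwise.

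In both cases the coefficients sum to one. So $W_g$ determines the number of vertices with $|h_v|=g$, which proves (a). Taking $x=\varnothing$ shows that the degree sequences, and hence the maximum degrees, agree.

Under the hypothesis of (b), no value $\kappa$ occurring for a given $g$ is twice another. The corresponding functions $c_\kappa$ and $2c_{2\kappa}-c_\kappa$ are then linearly independent. Hence the multisets of triples agree.

**Order two.** The sum over $v$ in (2) depends only on those triples. Therefore $B_x=B_{\Pi x}$. ∎

### C. Proof of Theorem 3

Put $L=rf^4\ge16$ and $q=\binom f2$. Applying spread to a unit vector shows that every degree is at least $100L^3\ln n$. In particular $n>L^3$, and Lemma 2 applies. The degrees of $H$ satisfy the same bound.

**Step 1: $H$ inherits the spread, up to a constant.** Let $\tau$ be an integer vector on $V(H)$ with $0<\|\tau\|_1\le L$. Let $\tau_1,\ldots,\tau_k$ be its nonzero entries, so $k\le L$. For uniformly random $x$, define

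$$Q=\mathbb E_x\sum_{v_1,\ldots,v_k\text{ distinct}}\ \prod_{a=1}^k\cos(\tau_ah_{v_a}/L).$$

By Lemma 2(a), $Q$ has the same value for $G$ and $H$. Expanding the cosines and using $h=A\sigma$ gives

$$Q=2^{-k}\sum_{v_1,\ldots,v_k}\ \sum_{\text{signs}}\ \prod_u\cos\bigl((A\tau')_u/L\bigr),\qquad \tau'=\sum_a\pm\tau_a\mathbf 1_{v_a}.$$

Each argument lies in $[-1,1]$, where $e^{-y^2}\le\cos y\le e^{-y^2/2}$. For $G$ this gives $Q\le n^{k-50L}$. For $H$ every summand is positive, so $Q\ge2^{-k}\exp(-\|A_H\tau\|_2^2/L^2)$. Consequently, in both graphs,

$$\|A\tau\|_2^2\ge48L^3\ln n\qquad(\tau\in\mathbb Z^n,\ 0<\|\tau\|_1\le L).\tag{3}$$

**Step 2: a statistic with positive frequencies.** From now on, include each vertex in $x$ independently with probability $1/4$. Since $\Pi$ preserves size, it preserves this distribution.

We have $\mathbb Eh_v=d_v/2$. By Hoeffding's inequality, $|h_v-d_v/2|\ge d_v/6$ has probability at most $2e^{-d_v/72}$. Thus $x$ and $\Pi x$ are both $\frac13$-balanced except with probability at most $4n^{1-L^3}$.

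For every $x$, define

$$P_x(z)=\sum_{uv\in E,\ u,v\in x}\frac1{d_ud_v}\sum_{j,k=1}^rz^{jh_u+kh_v}\bigl(z^{2\min(j,k)}-1\bigr).$$

As $\alpha\to0$, we have $w_v\sim2\Delta/(\alpha d_v)$ for $v\in x$, and $w_v\to0$ otherwise. Also $g_v=-h_v$ on $x$. Therefore

$$\lim_{\alpha\to0}\Bigl(\frac{\alpha}{2\Delta}\Bigr)^2B_x(\alpha,\gamma)=\operatorname{Re}P_x(e^{i\gamma}).$$

For balanced $x$, the polynomial $P_x$ has real coefficients and only positive exponents. Its real part on the unit circle determines it. By Lemma 2(b), $P_x=P_{\Pi x}$ whenever both sets are $\frac13$-balanced.

Fix the following integers:

- degrees $D_1,\ldots,D_f\in[1,n]$;
- a number $0\le s\le q$ and frequencies $t_1,\ldots,t_s\in[1,q]$;
- exponents $m_1,\ldots,m_f\ge0$ with $\sum_am_a=2\sum_lt_l$.

Below, $\mathbf v=(v_1,\ldots,v_f)$ ranges over tuples of distinct vertices with $d_{v_a}=D_a$. Define

$$\Phi(x)=\Bigl(\sum_{\mathbf v}\prod_{a=1}^f\mathbf 1[v_a\in x]\,e^{-irm_ah_{v_a}/L}\Bigr)\prod_{l=1}^sP_x(e^{it_l/L}).$$

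For balanced $x$, the first factor depends only on the triples in Lemma 2(b). Hence $\Phi_G(x)=\Phi_H(\Pi x)$ whenever both sets are $\frac13$-balanced.

**Step 3: its expectation.** A term in the expansion of $\Phi$ chooses $\mathbf v$, edges $u_lu_l'$, and indices $j_l,k_l\in[1,r]$. It equals a constant times $\mathbf 1[U\subseteq x]\,e^{i\tau\cdot h/L}$, where $U$ is the set of chosen vertices and

$$\tau=\sum_lt_l\bigl(j_l\mathbf 1_{u_l}+k_l\mathbf 1_{u_l'}\bigr)-r\sum_am_a\mathbf 1_{v_a}.$$

We have $\|\tau\|_1\le4rq^2\le L$. Since $\sum_{uv\in E}1/(d_ud_v)\le n/2$, the absolute values of the constants sum to at most

$$n^f(r^2n)^s\le n^{f+2s}\le n^L .$$

In particular $|\Phi|\le n^L$, and Step 2 gives

$$|\mathbb E\Phi_G-\mathbb E\Phi_H|\le n^{-11L}.\tag{4}$$

Suppose first that $\tau\ne0$. For $|y|\le1$,

$$|\mathbb Ee^{iy\sigma_u}|=\bigl(1-\tfrac34\sin^2y\bigr)^{1/2}\le e^{-y^2/4},\qquad \bigl|\mathbb E\,\mathbf 1[u\in x]e^{iy\sigma_u}\bigr|=\tfrac14\le e^{-y^2/4}.$$

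Now $\tau\cdot h=(A\tau)\cdot\sigma$. By independence and (3), the expectation of $\mathbf 1[U\subseteq x]e^{i\tau\cdot h/L}$ has modulus at most $n^{-12L}$.

Suppose instead that $\tau=0$. The entries of $\tau$ sum to $\sum_lt_l(j_l+k_l-2r)$, so every $j_l$ and $k_l$ equals $r$. An edge endpoint outside $\mathbf v$ would give a positive entry of $\tau$. Thus all chosen edges lie within $\mathbf v$, and $|U|=f$. The condition $\tau=0$ now says that, for each $a$, the frequencies of the chosen edges at $v_a$ sum to $m_a$.

To collect these terms, introduce variables $\zeta_1,\ldots,\zeta_f$ and put

$$S^{\mathbf v}_t(\zeta)=\sum_{a<b}\frac{A_{v_av_b}}{D_aD_b}(\zeta_a\zeta_b)^t .$$

Let $M$ be the coefficient of $\prod_a\zeta_a^{m_a}$ in $\sum_{\mathbf v}\prod_lS^{\mathbf v}_{t_l}(\zeta)$. We have shown that, in each graph,

$$\Bigl|\mathbb E\Phi-4^{-f}M\prod_l\bigl(e^{2irt_l/L}-1\bigr)\Bigr|\le n^{-11L}.\tag{5}$$

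**Step 4: rounding.** Each factor in the product in (5) has modulus $2\sin(rt_l/L)\ge1/L\ge1/n$. Also $4^{-f}\ge n^{-f}$. Combining (4) and (5) gives

$$|M_G-M_H|\le3n^{f+s-11L}\le3n^{-10L}.$$

Both numbers are integer multiples of $\prod_aD_a^{-s}$, which is at least $n^{-fs}\ge n^{-L}$. Hence $M_G=M_H$.

The polynomial $\sum_{\mathbf v}\prod_lS^{\mathbf v}_{t_l}$ is homogeneous of degree $2\sum_lt_l$. Varying the $m_a$ therefore shows that it is the same for $G$ and $H$.

**Step 5: isolating subgraphs.** Set the $\zeta_a$ equal to distinct primes. The $q$ products $\zeta_a\zeta_b$ are distinct and nonzero, so the matrix $\bigl((\zeta_a\zeta_b)^t\bigr)_{a<b,\ 1\le t\le q}$ is invertible. Each $A_{v_av_b}$ is thus a linear combination of $S^{\mathbf v}_1,\ldots,S^{\mathbf v}_q$, with coefficients independent of $\mathbf v$ and of the graph.

For any set $F$ of index pairs, Step 4 with $s=|F|$ now shows that

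$$\sum_{\mathbf v}\prod_{ab\in F}A_{v_av_b}$$

is the same for $G$ and $H$. Sum over $D_1,\ldots,D_f$ and apply inclusion–exclusion over $F$. The graphs then have equally many $f$-tuples of distinct vertices with each pattern. Since $n\ge f$, these counts determine the $f$-profile. ∎

### D. Proof of Lemma 4

Let $G$ and $H$ be the two graphs, and put $\Lambda=\rho^{-1}\ln n\ge1$. The *trace* of a vertex $v$ over a tuple $T$ is the pattern of $(T,v)$. Call $T$ *resolving* if all vertices have different traces over it. A tuple that meets every $N(u)\triangle N(v)$ is resolving.

**Step 1: one resolving tuple.** A uniformly random tuple of length $b=\lceil2\Lambda\rceil$ misses a given $N(u)\triangle N(v)$ with probability at most $n^{-2}$. So $G$ has a resolving tuple $T$ of this length.

**Step 2: a pattern all of whose copies are resolving.** Let $W$ consist of $b'=\lceil4(b+3)\Lambda\rceil$ independent uniform vertices of $G$. Fix a tuple $T'$ with the pattern of $T$, in a graph $K\in\{G,H\}$.

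For $w\in V(G)$, let $c(w)$ count the vertices of $K$ whose trace over $T'$ equals the trace of $w$ over $T$. Since $T$ is resolving, $\sum_wc(w)\le n$. If $J$ vertices have $c(w)=0$, then at most $J$ have $c(w)\ge2$. At least $n-2J$ vertices therefore have a unique partner in $K$, and these partners are distinct.

- If $J\ge\rho n/4$, require that $W$ contain a vertex with $c(w)=0$.
- If $J<\rho n/4$, require that for each pair $u\ne v$ in $K$, some entry of $W$ have its unique partner in $N(u)\triangle N(v)$. At least $\rho n/2$ vertices qualify for each pair.

Each requirement fails with probability at most $e^{-\rho b'/4}\le n^{-b-3}$. Over all $T'$ there are fewer than $n^{b+2}$ requirements. Fix a $W$ satisfying all of them.

Consider any tuple in $G$ or $H$ with the pattern of $(T,W)$, and let $T'$ be its first $b$ entries. The first case cannot occur for this $T'$. In the second case the tuple contains the required partners, so it is resolving. Call these tuples *anchors*. Their length is $\ell=b+b'\le28\Lambda^2$.

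**Step 3: comparing anchors.** For an anchor $R$, let $I(R)$ be the set of patterns of $(R,u,v)$ over all vertices $u,v$. Each of these patterns is realized by exactly one ordered pair. If an anchor in $G$ and an anchor in $H$ have the same set $I$, matching vertices by their traces gives an isomorphism.

Suppose $G\not\cong H$. Let $\mu(I)$ be the number of anchors in $G$ with $I(R)=I$, minus the corresponding number in $H$. Then $\mu\ne0$, and its support has at most $2n^\ell$ members.

Take any $j$ patterns $P_1,\ldots,P_j$. The number of anchors whose set $I(R)$ contains all of them equals the number of tuples $(R,u_1,v_1,\ldots,u_j,v_j)$ in which $R$ is an anchor and each $(R,u_a,v_a)$ has pattern $P_a$. The profile determines this number when $\ell+2j\le f_\rho$. For such $j$,

$$\sum_I\mu(I)\prod_{a=1}^j\mathbf 1[P_a\in I]=0.\tag{6}$$

By inclusion–exclusion, (6) remains true when some conditions $P_a\in I$ are replaced by $P_a\notin I$.

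Start with the support of $\mu$. While at least two sets remain, choose a pattern belonging to some but not all of them, and keep the smaller side. After $j\le\log_2(2n^\ell)$ steps, the chosen conditions isolate a single set $I_0$ in the support. Moreover,

$$\ell+2j\le6\ell\ln n\le168\rho^{-2}\ln^3n\le f_\rho .$$

So (6) gives $\mu(I_0)=0$, a contradiction. ∎

### E. Proofs of Theorem 5 and Corollary 6

*Proof of Theorem 5.* Suppose $\tilde p(G)=\tilde p(H)$. By Theorem 3, the graphs have the same $f_\rho$-profile.

All degrees in both graphs exceed $8$, so every two-element set is $\frac12$-balanced. For $x=\{u,v\}$, the size of $N(u)\triangle N(v)$ is the number of vertices $y$ with $h_y=d_y-2$. By Lemma 2(b), $\Pi$ preserves this number. Thus $H$ is also $\rho$-separated, and Lemma 4 applies. ∎

*Proof of Corollary 6(a).* Every nonzero integer vector satisfies $\|A\tau\|_2^2\ge n^{0.98}$. Taking $\tau=\mathbf 1_u-\mathbf 1_v$ shows that $G$ is $\rho$-separated with $\rho=n^{-0.02}$. For $L=rf_\rho^4$ we have $100L^3\ln n=O(n^{0.68}\ln^{37}n)$. So $G$ is $L$-spread for large $n$, and Theorem 5 applies. ∎

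*Proof of Corollary 6(b).* Put $d'=\min(d,n-1-d)$. A third vertex *splits* a pair if it is adjacent to exactly one member. Let $s_0$ and $s_1$ be the numbers of vertices splitting a nonadjacent pair and an adjacent pair, respectively.

Each vertex splits $d(n-1-d)$ pairs. Averaging over pairs gives $\max(s_0,s_1)\ge d'$. A nonadjacent pair $u,v$ has a common neighbor $w$, and every vertex splitting $u,v$ splits $u,w$ or $w,v$. Hence $s_0\le2s_1$. The same argument in the complement gives $s_1\le2s_0$. Thus $s_0,s_1\ge d'/2$, and $G$ is $\rho$-separated with $\rho=n^{-0.01}/2$.

The absolute bound [16] states that, in a primitive strongly regular graph, the multiplicity $m$ of either nonprincipal eigenvalue satisfies $n\le m(m+3)/2$. So $m\ge\sqrt n$ for large $n$. Since $\operatorname{tr}A^2\le n^2$, both eigenvalues have square at most $n^{3/2}$.

Their product is $\mu-d=-s_0/2$, where $\mu$ is the number of common neighbors of a nonadjacent pair. Every eigenvalue, including $d$, therefore has square at least

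$$\frac{(d'/4)^2}{n^{3/2}}\ge\frac{n^{0.48}}{16}.$$

For $L=rf_\rho^4$ we have $100L^3\ln n=O(n^{0.44}\ln^{37}n)$. Theorem 5 applies for large $n$. ∎

### F. Proof of Theorem 7

Let $\eta_u=\sum_{w\in N(u)}\delta_{d_w}$ be the histogram of the degrees of the neighbors of $u$.

**A sufficient condition.** Suppose that $G$ has minimum degree at least $9$, and that the sums $\eta_u+\eta_v$ are distinct over all two-element sets $\{u,v\}$. Let $\tilde p(G)=\tilde p(H)$ at generic angles and any $r$.

Every set $x$ of size at most two is $\frac12$-balanced, in either graph. Its triples give $|N(w)\cap x|=(d_w-h_w)/2$. They therefore determine $\sum_{u\in x}\eta_u$ and, when $|x|=2$, whether $x$ is an edge.

By Lemma 2(b), $\Pi$ acts on singletons as a vertex bijection $\pi$ preserving $\eta$. Write $\Pi\{u,v\}=\{\pi a,\pi b\}$. Then $\eta_u+\eta_v=\eta_a+\eta_b$, so $\{a,b\}=\{u,v\}$. Hence $\pi$ is an isomorphism.

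**The condition holds with high probability.** Each pair is an edge with probability at least $\varepsilon$, so the minimum degree is at least $9$ with probability $1-o(1/n)$.

Fix two different pairs and let $\tau$ be the difference of their indicator vectors. Its support $Z$ has at most four elements. By a union bound, it suffices to show that

$$\sum_w(A\tau)_w\,\delta_{d_w}=0\tag{7}$$

has probability $O(n^{-5})$. Each Chernoff bound below fails with probability $e^{-\Omega(\varepsilon n)}=o(n^{-6})$.

Reveal all pairs meeting $Z$. For $w\notin Z$, the values $(A\tau)_w$ are independent, and each is nonzero with probability at least $\varepsilon$. By a Chernoff bound, at least $\varepsilon n/3$ are nonzero. So at least $\varepsilon n/12$ vertices share one value in $\{\pm1,\pm2\}$.

Among any three vertices, some two have the same $G_0$-adjacency to at least $n/3$ vertices. We can therefore choose $k=\lceil\ln n\rceil$ disjoint pairs $(w_j,w_j')$ with this property, all from the class sharing that value. Let $W$ be their union. Let $Y_j$ be the set of vertices outside $Z\cup W$ on which the $j$th pair agrees. For large $n$, $|Y_j|\ge n/4$.

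For each $j$ and $y\in Y_j$, reveal only how many of the pairs $w_jy$ and $w_j'y$ were flipped. Reveal all other pairs completely. By a Chernoff bound, for every $j$ this number equals one for at least $\varepsilon n/8$ vertices $y$. Each such $y$ is adjacent to exactly one of $w_j,w_j'$, and these choices are independent fair coins.

The vector $A\tau$ and all degrees outside $W$ are now fixed. Since $A\tau$ is a nonzero constant on $W$, equation (7) prescribes the multiset of degrees on $W$. Each $d_{w_j}$ must then take one of at most $2k$ values.

These $k$ degrees are conditionally independent. Each takes any given value with probability at most $(\varepsilon n/8)^{-1/2}$. The conditional probability of (7) is therefore at most

$$\Bigl(2k\sqrt{8/(\varepsilon n)}\Bigr)^k\le e^{-5k}\le n^{-5}$$

when $C$ is large enough. ∎

### G. Proof of Theorem 8

If $G\cong H$, then $G^+\cong H^+$ and the embeddings agree. Conversely, suppose $\tilde p(G^+)=\tilde p(H^+)$. Both padded graphs have only the degrees $1$ and $\Delta=20n^2$, so Lemma 2(b) applies to every $x$.

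Choose a prime $p$ with $n\le p\le2n$. The integers $2pa+(a^2\bmod p)$, for $0\le a<p$, are distinct, lie below $8n^2$, and have distinct pairwise sums [11]. Assign different ones, $k_v$, to the original vertices of $G$.

Let $x$ contain every vertex of $G^+$ except $k_v$ leaves at each original vertex $v$. Then $g_v=\Delta-2k_v\ge4n^2$ for each original $v$.

By Lemma 2(b), $\Pi x$ contains every original vertex of $H^+$ and omits the same total number of leaves. If it omits $k_v'$ leaves at $v$, then

$$\sum_v(\Delta-2k_v')=\sum_v(\Delta-2k_v)=\sum_v|\Delta-2k_v'|.$$

Every $\Delta-2k_v'$ is therefore nonnegative, and the multisets of values $k_v$ and $k_v'$ agree. Relabel $H$ so that $k_v'=k_v$.

At $\alpha=2\pi$, the weight $w_v=\cot(\alpha/2)$ of an original vertex has a simple pole, while all leaf weights are finite. Comparing double poles in $B_x=B_{\Pi x}$ gives

$$\sum_{uv\in E(G)}K_{uv}(\gamma)=\sum_{uv\in E(H)}K_{uv}(\gamma),\qquad K_{uv}=\operatorname{Re}\sum_{j,k=1}^rz^{jg_u+kg_v}\bigl(z^{-2\min(j,k)}-1\bigr).$$

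The top frequency of $K_{uv}$ is $r(g_u+g_v)$, and it occurs with coefficient $-1$. These frequencies differ for different pairs, so the functions $K_{uv}$ are linearly independent. Hence $E(G)=E(H)$. ∎
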